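# Rigidity Characterizes Fail-Safe Realizable Classification with Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner without ground truth buys noisy binary labels from workers who see the features and bear a cost for effort. The workers may coordinate on free information unknown to the learner, such as a shared language model. They can fabricate labels, or flip genuine labels on any region of the feature space. We ask when a mechanism can be *fail-safe*: some equilibrium yields a classifier, and in every equilibrium the learner, with high probability, either abstains or is accurate up to one global sign.

We assume that the target lies in a closed, sign-symmetric VC class $\mathcal F$ and that both flipping rates are bounded below $1/2$. The free information is fixed in advance and, even when pooled, leaves each label uncertain and the law of the target without atoms. Under these assumptions we prove the following. (1) Fail-safe learning is possible if and only if $\mathcal F$ is *rigid*, meaning that $\mathcal F\cap g\mathcal F$ is countable for every non-constant sign function $g$. (2) One two-round mechanism handles every rigid class, without knowing the prior, the exact noise rates or the free information. We do not bound its running time. (3) Halfspaces under any positive density are rigid, while intervals are not. (4) For homogeneous halfspaces in $\mathbb R^n$ under centered log-concave distributions, with fixed noise, $\tilde O(n/\epsilon)$ labels suffice, as they do for honest workers. Strategic behavior adds to the failure bound only twice the probability that the crowd can guess the target within $\epsilon$ for free.

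## 1 Introduction and formulation

Feature vectors are drawn independently from a distribution $P$ on $\mathcal X$. Their true labels are given by an unknown $f\in\mathcal F$, where $\mathcal F=-\mathcal F$ is a class of $\pm1$-valued functions with VC dimension $d\ge1$. Write
$$\Delta(f,h)=P(f\ne h),\qquad \Delta_\pm(f,h)=\min\{\Delta(f,h),\Delta(f,-h)\}.$$
We identify functions that agree almost everywhere, with $d$ referring to fixed representatives, and we make the usual measurability assumptions. We assume that $\mathcal F$ is closed under $\Delta$. Since VC classes are totally bounded, $\mathcal F$ is then compact. A classifier $h$ is *$\epsilon$-accurate* if $\Delta_\pm(h,f)\le\epsilon$. This leaves one bit undetermined, which a known class prior more than $\epsilon$ away from $1/2$ would settle.

A worker who is shown $x$ may, at any time, privately pay a known cost $c>0$ to observe a label $\tilde y$. This label is $f(x)$ flipped with probability $p_{f(x)}$, independently across observations. We assume $p_+,p_-\le(1-\gamma)/2$ for some $\gamma\in(0,1]$.

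Worker $i$ also holds *free information* $t_i$. It may contain a predictive model, shared randomness, or an agreement made before the game. The joint law of $f$ and $t=(t_1,t_2,\dots)$ is arbitrary, and the features are drawn independently of $(f,t)$. This law and the flipping rates form the *environment*, which is known to the workers. Let $\Pi_t$ be the law of $f$ given $t$. For a fixed $\kappa\in(0,1/2]$, the environment is *admissible* if:

- **(A1)** $\kappa\le\Pi_t(f(x)=+1)\le1-\kappa$ for almost every $(x,t)$.
- **(A2)** $\Pi_t$ almost surely has no atoms.

The learner knows $\mathcal F,\gamma,\kappa$ and $c$. A *mechanism* draws points from $P$, shows them to workers, exchanges messages over finitely many rounds, and makes payments. It then outputs a classifier or abstains, which we write as $\bot$. Workers are risk neutral and do not communicate while the mechanism runs. Their strategies may be mixed and asymmetric, and may depend on everything they see. A profile is a *$\xi$-equilibrium* if no worker can gain more than $\xi$ in expectation by deviating. An *equilibrium* has $\xi=0$.

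**Definition.** $\mathcal F$ is *fail-safe learnable* under $P$ if there is a sequence of mechanisms such that, for every admissible environment and every $\epsilon>0$:

1. along some sequence of equilibria, the probability of $\bot$ tends to $0$;
2. the probability of outputting a classifier that is not $\epsilon$-accurate tends to $0$, uniformly over all equilibria.

The option to abstain is needed because equilibria without effort persist. If there is no free information and nobody else works, a label is of no use to the worker who buys it (compare Pei and Strulovici [2021]).

For honest workers, Natarajan *et al.* [2013] show how to learn under class-conditional noise. Liu and Chen [2016, 2017] proposed solving learning and elicitation together, by scoring each worker against a classifier trained on the other reports. They obtain a truthful equilibrium, and they exclude certain symmetric uninformative and permutation profiles. Their strategies do not depend on the features. The same restriction underlies the payoff guarantees of Dasgupta and Ghosh [2013], Shnayder *et al.* [2016] and Kong and Schoenebeck [2016].

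Without that restriction, workers can coordinate on cheap signals (Della Penna and Reid [2012]; Gao *et al.* [2016]). Zhang *et al.* [2025] and Yu and Zhang [2026] restore incentives for truthfulness when the principal can sample those signals. We know of no earlier bound on the learned classifier that holds across all equilibria with neither ground truth nor such samples.

Cheap signals are only one of two obstacles. Workers can also exert effort and then report $g(x)\tilde y$ for an agreed *mask* $g:\mathcal X\to\{\pm1\}$. This is a permutation strategy that varies with the features, for example one that relabels a single kind of spam. Two workers who use the same mask agree exactly as often as two honest workers. We show that timing reduces all equilibrium misreporting to masks and blanks. Our main result then identifies the concept classes that expose masks.

Our model is narrower than that of Liu and Chen in three respects. The target is realizable. Each flipping rate is below $1/2$, whereas they bound only the sum. A free noisy observation of the current label, drawn afresh for each task, is not covered. Our mechanism also asks for two forecasts instead of one label.

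## 2 Mechanism and results

A *cell* is a set $\{x:f_1(x)=f_2(x)=f_3(x)=f_4(x)=+1\}$ with $f_1,\dots,f_4\in\mathcal F$. The parameters are $N\ge2$, $0\le K\le N$, $\delta\in(0,1/2]$, a bonus $D>0$, and a tolerance
$$\eta\ \ge\ \eta_0:=\frac{32\,\big(5d\ln(2N+1)+\ln(2/\delta)\big)}{\gamma N}.$$
Set $m=\kappa\gamma^2/2$, $B=8c/m^2$, $\zeta=176\eta/\gamma$ and $S(q,z)=1-(q-z)^2/4$.

---

**Mechanism 1** (`Mask_Audit`)

1. Draw $N$ points and create a *primary* slot for each. Create a second slot for $K$ of these points, and $N+K$ *decoy* slots with fresh points. Match $2(N+K)$ workers to the slots uniformly at random. Each worker sees her point but not her slot.
2. Each worker $i$ reports a forecast $\phi_i\in[-1,1]$ of the reference answer $Z_i$ defined in Step 5. Decoy workers are then dismissed. The others learn only that they are *retained*, and they report a second forecast $q_i\in[-1,1]$.
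3. Set $\hat y_i=\mathrm{sgn}(q_i-\phi_i)$ if $|q_i-\phi_i|\ge m$. Otherwise set $\hat y_i=0$, a *blank*.
4. *Audit.* Index the primary slots by $j$. Using any fixed selection rule, output an $h\in\mathcal F$ such that
$$\frac1N\sum_{j:\,x_j\in C}\Big(h(x_j)\hat y_j-\frac\gamma2\Big)\ \ge\ -2\eta\qquad\text{for every cell }C.$$
Output $\bot$ if no such $h$ exists, or if more than $\eta N$ primary labels are blank.
5. *Score.* Pay each scored worker $\tau^{-1}\big[\tfrac c2S(\phi_i,Z_i)+B\,S(q_i,Z_i)\big]$, where:
   - If $K\ge1$, the scored workers are those who share a point. Here $Z_i$ is the partner's $\hat y$, and $\tau=2K/(N+K)$.
   - If $K=0$, all retained workers are scored and $\tau=1$. Here $Z_i=h_{-i}(x_i)$, where $h_{-i}$ is the output of the audit on the other $N-1$ points. If that audit abstains, $Z_i=0$.
6. *Bonus.* Pay $D$ to worker $i$ if the audit would output a classifier whatever her own label were.

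---

Call $\mathcal F$ *rigid* if $\mathcal F\cap g\mathcal F$ is countable for every mask $g$ that is not almost everywhere constant.

**Theorem 2.1.** *A closed VC class $\mathcal F=-\mathcal F$ is fail-safe learnable under $P$ if and only if it is rigid. More precisely:*

*(1) If $\mathcal F$ is rigid, then* `Mask_Audit` *with any $K\ge1$, $\delta=1/N$ and $\eta=\eta_0$ is fail-safe as $N\to\infty$.*

*(2) If $\mathcal F$ is not rigid, there are an admissible environment and an $\epsilon>0$ for which the following holds in every mechanism. If some equilibrium outputs an $\epsilon$-accurate classifier with probability $\pi_0$, then another equilibrium, with the same payoffs, outputs a classifier that is not $\epsilon$-accurate with probability at least $\pi_0$.*

The positive half follows from a finite-sample bound that does not require rigidity. Define
$$\mathcal F_g(\zeta)=\Big\{f\in\mathcal F:\min_{h\in\mathcal F}\Delta(gf,h)\le\zeta\Big\},\qquad \omega(\epsilon,\zeta)=\mathbb E_t\sup_{g:\,\Delta_\pm(g,1)\ge\epsilon}\Pi_t\big(\mathcal F_g(\zeta)\big).$$
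Thus $\omega$ is the best chance that a harmful mask, chosen from the pooled free information, keeps the target close to the class.

**Theorem 2.2.** `Mask_Audit` *pays each worker a nonnegative amount, at most $B+D$ in expectation. Moreover:*

*(1) If (A1) holds and $K\ge1$, there is an honest equilibrium, in which every retained worker buys her label and $\hat y_i=\tilde y_i$. In it, with probability at least $1-\delta$, the output is a classifier $h$ with $\Delta(h,f)\le\zeta$.*

*(2) For every $K$, every environment and every $\xi$-equilibrium,*
$$\Pr(\text{a classifier is output and is not $\epsilon$-accurate})\ \le\ \delta+\omega(\epsilon,\zeta)+\frac{64\,\xi}{c\,m^2\eta}.$$

*(3) Under the conditions of (1), every profile that some worker weakly prefers to the honest equilibrium has $\Pr(\bot)\le\delta+B/D$.*

The parameter $\xi$ also covers side information that costs at most $\xi$ instead of being free.

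To state the rate for halfspaces, let
$$G(\epsilon)=\mathbb E_t\sup_{h\in\mathcal F}\Pi_t\big(\Delta_\pm(f,h)\le\epsilon\big)$$
be the probability that the crowd can guess the target without effort.

**Corollary 2.3.** *Let $\mathcal F$ be the homogeneous halfspaces in $\mathbb R^n$, $n\ge2$, and let $P$ have a centered log-concave density. Take $\eta=\eta_0$ and $\epsilon\le1/2$.*

*(1) There is an absolute constant $C_0$ such that, if*
$$N\ \ge\ C_0\,\frac{n\ln(n/(\gamma\epsilon))+\ln(1/\delta)}{\gamma^2\epsilon},$$
*then every equilibrium outputs a classifier that is not $\epsilon$-accurate with probability at most $\delta+2G(\epsilon)$.*

*(2) Suppose that $P$ is standard Gaussian and (A1) holds. Suppose also that, given $t$, the unit normal of $f$ has density at most $R$ relative to the uniform law. If $\delta\le\kappa/8$ and $\zeta\le\kappa/(8\pi R\sqrt n)$, then all of Theorem 2.2 holds with $K=0$. In that case no point is shown twice, and no payment exceeds $c/2+B+D$.*

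Up to the logarithm, the sample size in (1) is the standard one for honest labels with this noise (Massart and Nédélec [2006]). Section 3.4 shows that no mechanism can improve the factor $2$.

**Corollary 2.4.** *Let $P$ have an everywhere positive density on $\mathbb R^n$.*

*(1) Affine halfspaces, including the two constants, form a rigid class.*

*(2) For $n,k\ge2$, polynomial threshold functions of degree at most $k$ do not form a rigid class. However, if the coefficient vector of $f$ has a density given $t$, and $f$ is almost surely non-constant, then $\omega(\epsilon,\zeta)\to0$ as $\zeta\to0$ for every $\epsilon>0$.*

Small VC dimension does not imply rigidity. Take intervals and their complements under the uniform law on $[0,1]$. The mask that flips $[0,1/2]$ turns $[0,b]$ into $(1/2,b]$ for every $b>1/2$, so this class is not fail-safe learnable.

*Intuition.* A worker who may be dismissed postpones costly effort, but she uses her free information at once. Any change in her forecast therefore comes from a purchased label. The direction of the change is that label times a sign determined by her point and her free information. These signs are chosen without knowing the target exactly. So, in a rigid class, they cannot erase the true decision boundary and leave a different legal one in its place.

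Reading a signal from a change of forecast is due to Witkowski and Parkes [2012], who assume that the first forecast precedes the observation. Here the threat of dismissal enforces that order. Tsakas [2020] uses small stakes to elicit beliefs without prompting information acquisition. The accept-or-abstain guarantee resembles PAC verification (Goldwasser *et al.* [2021]), in which the verifier has trusted labels.

## 3 Proofs

### 3.1 Best responses produce masked labels

Fix a worker $i$ and arbitrary strategies for the others. Her reference answer $Z$ does not depend on her own actions. Take its law conditional on her being scored, and define
$$\phi^*=\mathbb E[Z\mid x,t_i],\qquad q^*=\mathbb E[Z\mid x,t_i,\tilde y],\qquad v=\mathrm{Cov}(\tilde y,Z\mid x,t_i).$$
Let $\sigma_i(x)=\mathrm{sgn}(v)$, with $\mathrm{sgn}(0)=1$. Given the profile, the function $\sigma_i$ is determined by $t_i$. Since $\tilde y$ is binary, on the event $\tilde y=s$ we have
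$$q^*-\phi^*=\frac{s\,v}{2\Pr(\tilde y=s\mid x,t_i)}.\tag{1}$$
We regard $\tilde y$ as drawn whether or not she buys it.

**Lemma 3.1.** *(1) If her strategy is within $\xi$ of a best response, then in any retained slot*
$$\Pr\big(\hat y_i\notin\{0,\sigma_i(x)\tilde y\}\big)\le\frac{64\xi}{cm^2}.$$

*(2) If $v\ge2m$ almost surely, it is a best response to report $\phi^*$, buy the label only when retained, and then report $q^*$. This gives $\hat y_i=\tilde y$.*

*Proof.* Let $E_1$ be the event that she buys before learning whether she is retained. Let $E_2\supseteq E_1$ be the event that, if retained, she has bought by the time of her second report. Both events are determined by $x$, $t_i$ and her private coins. Later purchases only lose money and do not affect her label, so we ignore them. The bonus does not depend on her actions. Up to an additive constant, her payoff is therefore
$$-\frac c{16}\mathbb E(\phi_i-Z)^2-\frac B8\mathbb E(q_i-Z)^2-\frac c2\big(\Pr(E_1)+\Pr(E_2)\big).$$

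Consider the following deviation. She reports $\phi^*$ and waits. If retained, she buys exactly on $E_2$. She then reports her conditional mean $q^\circ$ of $Z$, which is $q^*$ on $E_2$ and $\phi^*$ elsewhere.

On $E_1$ this saves $c/2$ and loses at most $c/4$ on the first forecast. Off $E_1$, the report $\phi_i$ uses only her free information. By the orthogonality property of conditional means, her gain is at least
$$\frac c4\Pr(E_1)+\frac c{16}\mathbb E\big[(\phi_i-\phi^*)^2\,1_{E_1^c}\big]+\frac c{m^2}\mathbb E(q_i-q^\circ)^2.\tag{2}$$

Let $E=E_1\cup\{|\phi_i-\phi^*|\ge m/2\}\cup\{|q_i-q^\circ|\ge m/2\}$. Expression (2) is at least $(cm^2/64)\Pr(E)$, so $\Pr(E)\le64\xi/(cm^2)$.

Off $E$, a non-blank label forces $q^\circ-\phi^*$ to be nonzero and to have the sign of $q_i-\phi_i$. Then $q^\circ=q^*$, and by (1) that sign is $\sigma_i(x)\tilde y$. She cannot distinguish the retained slots, so the bound holds in each of them. This proves part (1).

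Expression (2) is nonnegative, so it suffices to optimize over strategies of the deviating form. If $v\ge2m$, then (1) gives $\tilde y(q^*-\phi^*)\ge m$. Buying raises a retained worker's expected score by at least $Bm^2/4=2c$, which exceeds its cost. This proves part (2). ∎

### 3.2 The audit admits essentially one mask

Condition on $f$, $t$ and the matching. For primary slot $j$, let $\sigma_j$ be the sign function of its worker, and put
$$\ell_j=\sigma_j(x_j)\tilde y_j,\qquad b=\frac1N\sum_j\sigma_j.$$
The pairs $z_j=(x_j,\ell_j)$ are independent, though not identically distributed. Define
$$T(C,h)=\frac1N\sum_{j:\,x_j\in C}\Big(h(x_j)\ell_j-\frac\gamma2\Big),\qquad A(C,h)=\int_C b\,f\,h\,(1-2p_{f(x)})\,dP.$$
The mean of $T(C,h)$ is $A(C,h)-\gamma P(C)/2$.

**Lemma 3.2.** *With conditional probability at least $1-\delta$, for all cells $C$ and all $h\in\mathcal F$,*
$$\Big|T(C,h)-A(C,h)+\frac\gamma2P(C)\Big|\le\frac\gamma5P(C)+\frac85\eta.\tag{3}$$
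*The same holds for a sample of $N-1$ points, with the same $\eta$.*

*Proof.* We use offset symmetrization, as in Liang *et al.* [2015]. Let $\mathcal U$ consist of the functions $1_C(x)h(x)\ell$ and $\pm1_C(x)$. This class is closed under negation. By Sauer's lemma it has at most $M=2(2N+1)^{5d}$ restrictions to any $2N$ points. Put $\lambda=\gamma/16$ and
$$W=\sup_{u\in\mathcal U}\sum_j\Big(u(z_j)-\mathbb Eu(z_j)-\lambda|u(z_j)|-\lambda\,\mathbb E|u(z_j)|\Big).$$
Let $z_j'$ be independent copies of the $z_j$, and let $s_j$ be independent uniform signs. Write $u_j=u(z_j)$ and $u_j'=u(z_j')$. Jensen's inequality and symmetry give
$$\mathbb Ee^{\lambda W}\le\mathbb E\sup_{u}\prod_j\exp\Big(\lambda s_j(u_j-u_j')-\lambda^2(|u_j|+|u_j'|)\Big).$$

Fix the $2N$ points and a function $u$. Each factor has mean at most $1$ over $s_j$, because $\cosh a\le e^{a^2/2}$ and $(u_j-u'_j)^2/2\le|u_j|+|u_j'|$. Summing over the restrictions gives $\mathbb Ee^{\lambda W}\le M$. By Markov's inequality, with probability at least $1-\delta$,
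$$W\le\lambda^{-1}\ln(M/\delta)\le\eta N/2\le\eta(N-1).$$

Let $P_N$ be the empirical measure. On this event, the empirical means of $1_Ch\ell$ and $1_C$ each deviate from their expectations by at most $\lambda(P_N(C)+P(C))+\eta$. The bound for $1_C$ implies
$$P_N(C)+P(C)\le\tfrac{16}{15}\big(2P(C)+\eta\big).$$
Each deviation is therefore at most $\frac{2\gamma}{15}P(C)+\frac{16}{15}\eta$. Multiplying by $1+\gamma/2\le3/2$ gives (3). The argument for $N-1$ points is identical. ∎

Say that a pair $(f',h')\in\mathcal F^2$ *fits* $b$ if
$$\int_Cb\,f'h'\,dP>0$$
for every cell $C$ with $P(C)>\zeta/8$ on which $f'$ and $h'$ are constant. This definition does not mention the true target.

**Lemma 3.3.** *If $(f_1,h_1)$ and $(f_2,h_2)$ both fit $b$, then $\Delta(f_1h_1,f_2h_2)\le\zeta$.*

*Proof.* Since $\mathcal F=-\mathcal F$, the set $\{f_1h_1\neq f_2h_2\}$ is a union of eight cells, on each of which all four functions are constant. On such a cell the two integrals are negatives of each other, so they cannot both be positive. Hence each of the eight cells has mass at most $\zeta/8$. ∎

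**Lemma 3.4.** *Suppose that (3) holds and that at most $\eta N$ primary slots have $\hat y_j\notin\{0,\ell_j\}$. If the audit outputs $h$, then $(f,h)$ fits $b$.*

*Proof.* There are at most $\eta N$ blanks and at most $\eta N$ reversed labels. Replacing each $\hat y_j$ by $\ell_j$ changes the audit statistic by at most $3\eta$, so $T(C,h)\ge-5\eta$. By (3),
$$A(C,h)\ge\tfrac3{10}\big(\gamma P(C)-22\eta\big).$$
This is positive when $P(C)>22\eta/\gamma=\zeta/8$. If $f$ is constant on $C$, then $A(C,h)$ is a positive multiple of $\int_Cbfh\,dP$. ∎

### 3.3 Proof of Theorem 2.2

A worker is scored with probability $\tau/2$, and $0\le S\le1$. Her expected score payment is thus at most $(c/2+B)/2\le B$.

*Part (1).* Suppose that every other retained worker's label is her purchased observation. Put $\beta=1-p_+-p_-\ge\gamma$. Two observations of the same point are independent given its true label, so (A1) gives
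$$v=\beta^2\,\mathrm{Var}(f(x)\mid x,t_i)\ge2\kappa\gamma^2\ge2m.$$
By Lemma 3.1(2), honest play is an equilibrium. In it, $b=1$ and there are no blanks.

On the event (3) we have $A(C,f)\ge\gamma P(C)$, and hence $T(C,f)\ge-8\eta/5$ for every cell. So the audit outputs some $h$. The pair $(f,h)$ fits $b$ by Lemma 3.4, and $(f,f)$ fits $b=1$ trivially. Lemma 3.3 gives $\Delta(h,f)\le\zeta$.

Since $\eta N\ge32$, the function $f$ still passes the audit after any single label is changed. Every worker therefore receives the bonus on this event.

*Part (2).* By Lemma 3.1(1) and Markov's inequality, the probability that more than $\eta N$ primary slots have $\hat y_j\notin\{0,\ell_j\}$ is at most $64\xi/(cm^2\eta)$. Inequality (3) fails with probability at most $\delta$. Outside these two events, Lemma 3.4 shows that an inaccurate output implies $f\in U_b$, where
$$U_b=\{f'\in\mathcal F:\ (f',h')\text{ fits }b\text{ for some }h'\in\mathcal F\text{ with }\Delta_\pm(f',h')>\epsilon\}.$$

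If $U_b$ is nonempty, pick one witnessing pair $(f_1,h_1)$ and set $g=f_1h_1$. Then $\Delta_\pm(g,1)>\epsilon$. For any other witnessing pair $(f',h')$, Lemma 3.3 gives
$$\Delta(gf',h')=\Delta(g,f'h')\le\zeta.$$
Hence $U_b\subseteq\mathcal F_g(\zeta)$.

The function $b$ is determined by $t$ and the matching, and the matching is independent of $(f,t)$. Conditional on $t$ and the matching, the set $U_b$ is therefore fixed while $f$ has law $\Pi_t$. It follows that $\Pr(f\in U_b)\le\omega(\epsilon,\zeta)$.

*Part (3).* In the honest equilibrium each worker's payoff is at least $(1-\delta)D$, since she could obtain that much without effort. No bonus is paid when the output is $\bot$. So in any profile her payoff is at most $B+(1-\Pr(\bot))D$. Comparing the two bounds proves the claim. ∎

### 3.4 Proof of Theorem 2.1

**Lemma 3.5.** *Suppose that, for almost every $t$, $\Pi_t(\mathcal F\cap g\mathcal F)=0$ for all non-constant masks $g$. Then $\omega(\epsilon,\zeta)\to0$ as $\zeta\to0$, for every $\epsilon>0$.*

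*Proof.* Fix such a $t$, and suppose that the supremum in the definition of $\omega$ does not tend to $0$. Then there are $\theta>0$, $\zeta_r\to0$ and masks $g_r$ with
$$\Delta_\pm(g_r,1)\ge\epsilon,\qquad \Pi_t(\mathcal F_{g_r}(\zeta_r))\ge\theta.$$
Each $g_r$ lies within $\zeta_r$ of the compact set $\{fh:f,h\in\mathcal F\}$. Along a subsequence, $g_r\to g$ for a mask $g$ with $\Delta_\pm(g,1)\ge\epsilon$.

We have $\mathcal F_{g_r}(\zeta_r)\subseteq\mathcal F_g(\zeta_r+\Delta(g_r,g))$, so $\Pi_t(\mathcal F_g(s))\ge\theta$ for every $s>0$. As $s\downarrow0$, these sets decrease to $\mathcal F\cap g\mathcal F$. This contradicts the hypothesis. Dominated convergence over $t$ completes the proof. ∎

If $\mathcal F$ is rigid, (A2) gives the hypothesis of Lemma 3.5. With $\delta=1/N$ and $\eta=\eta_0$ we have $\zeta\to0$. Parts (1) and (2) of Theorem 2.2 now prove Theorem 2.1(1).

The converse uses a feature-dependent form of the familiar permutation argument (Kong and Schoenebeck [2016]).

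**Lemma 3.6.** *Suppose that there is no free information, that $p_+=p_-$, and that $f$ and $gf$ have the same law. Then the conclusion of Theorem 2.1(2) holds in this environment for every $\epsilon<\Delta_\pm(g,1)/2$.*

*Proof.* Given a strategy $s$, define $s^g$ as follows: multiply each purchased label of a point $x$ by $g(x)$, and then act as $s$ would. This map is an involution on each worker's strategies.

The noise is symmetric, so $g(x)\tilde y$ is distributed as an observation of the target $gf$. The points, purchases, messages, payments and output under the profile $s^g$ with target $f$ therefore have the same joint law as under $s$ with target $gf$.

The prior is invariant, so the map preserves all expected payoffs, including those of deviations. It thus sends equilibria to equilibria. If $s$ is $\epsilon$-accurate with probability $\pi_0$, then under $s^g$ the output satisfies $\Delta_\pm(h,gf)\le\epsilon$ with probability $\pi_0$. On that event,
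$$\Delta_\pm(h,f)\ge\Delta_\pm(g,1)-\epsilon>\epsilon.\qquad∎$$

Now suppose that $\mathcal F\cap g\mathcal F$ is uncountable for a non-constant $g$. This set is a compact metric space, so it contains a Cantor set and carries a probability measure without atoms. It is also invariant under multiplication by $\pm1$ and $\pm g$. Average the measure over these four maps, and take the result as the law of $f$, with no free information and with $p_+=p_-$.

This law has no atoms, which gives (A2). Its sign symmetry makes each label uniform, which gives (A1). Lemma 3.6 proves Theorem 2.1(2).

Finally, a fail-safe sequence of mechanisms would have equilibria with $\pi_0\to1$. Their masked counterparts would violate the second requirement of the definition. ∎

Lemma 3.6 also shows that the factor $2$ in Corollary 2.3 is optimal. Under the standard Gaussian, let $f$ be uniform on $\{\pm f_1,\pm f_2\}$, where $f_1$ and $f_2$ have orthogonal normals, and take $g=f_1f_2$. For $\epsilon<1/4$ we have $G(\epsilon)=1/2$. Yet any equilibrium that is almost always accurate has a counterpart that is almost always wrong.

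### 3.5 Proof of Corollary 2.3

The next lemma is a quantitative form of the Sidon property, which says that a product of four elements is trivial only if they cancel in pairs.

**Lemma 3.7.** *There is an absolute constant $L$ such that, under any centered log-concave density, all homogeneous halfspaces $f_1,\dots,f_4$ satisfy*
$$\min_{k\in\{2,3,4\}}\Delta_\pm(f_1,f_k)\le L\cdot P(f_1f_2f_3f_4=-1).$$

*Proof.* First let $P$ be standard Gaussian, and let $w_k$ be the unit normals. Let $\theta\in[0,\pi/2]$ be the smallest angle between the line of $w_1$ and the other three lines. The left side equals $\theta/\pi$, so we may assume $\theta>0$.

Write $x=zw_1+x'$ with $x'\perp w_1$, and put $s=(\sin\theta)/5$. Define
$$E=\{|z|\le s\}\cap\bigcap_{k=2}^4\{|\langle w_k,x'\rangle|>s\}.$$
Each $\langle w_k,x'\rangle$ is a centered Gaussian with standard deviation at least $\sin\theta$, so it lies in $[-s,s]$ with probability at most $0.16$. Independently, $\Pr(|z|\le s)\ge0.78s$. Hence
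$$P(E)\ge0.52\cdot0.78\,s\ge0.16\,\theta/\pi.$$

The reflection $z\mapsto-z$ preserves $P$ and $E$. On $E$ it reverses $f_1$ and leaves $f_2,f_3,f_4$ unchanged. The product is therefore $-1$ on half of $E$, and $L=13$ suffices in the Gaussian case.

For general $P$, apply an invertible linear map to make $P$ isotropic, and project onto the span of the four normals. The marginal is isotropic and log-concave, in dimension at most four. Such a density lies between $a\,1\{|x|\le a\}$ and $a^{-1}e^{-a|x|}$ for an absolute constant $a>0$ (Lovász and Vempala [2007]; Klivans *et al.* [2009]). The mass of every cone is then within constant factors of its Gaussian mass. All events in the lemma are cones, so the Gaussian bound transfers. ∎

*Part (1).* For a large enough $C_0$, the stated $N$ gives $(2L+1)\zeta<\epsilon$. Fix a mask $g$ with $\Delta_\pm(g,1)\ge\epsilon$ and $\mathcal F_g(\zeta)\ne\emptyset$. Choose $f_1,h_1\in\mathcal F$ with $\Delta(g,f_1h_1)\le\zeta$.

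Any $f'\in\mathcal F_g(\zeta)$ has an $h'\in\mathcal F$ with $\Delta(g,f'h')\le\zeta$. Then
$$P(f'h'f_1h_1=-1)\le2\zeta,\qquad \Delta_\pm(f',h')\ge\epsilon-\zeta>2L\zeta.$$
By Lemma 3.7, $f'$ is within $\Delta_\pm$-distance $2L\zeta<\epsilon$ of $f_1$ or of $h_1$. Hence $\omega(\epsilon,\zeta)\le2G(\epsilon)$, and Theorem 2.2(2) applies.

*Part (2).* The proof of Theorem 2.2 used $K\ge1$ only to show that $v\ge2m$ when the other labels are honest. We verify this for $K=0$.

The statistical argument for Theorem 2.2(1) applies to the other $N-1$ points. Conditional on $(f,t,x_i)$, it shows that with probability at least $1-\delta$ the classifier $h_{-i}$ exists and satisfies $\Delta(h_{-i},f)\le\zeta$. Its normal is then within angle $\pi\zeta$ of the true normal $w$. In that case it can mislabel $x_i$ only if $|\langle w,x_i\rangle|\le\pi\zeta|x_i|$.

For a uniform unit vector $w$ and a fixed unit vector $u$, we have $\Pr(|\langle w,u\rangle|\le s)\le s\sqrt n$. Writing $y=f(x_i)$, we obtain
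$$\Pr(Z\ne y\mid x_i,t_i)\le\delta+\pi R\sqrt n\,\zeta\le\kappa/4.$$
Conditional on $(x_i,t_i)$, it follows that
$$v=\beta\,\mathrm{Cov}(y,Z)\ge\beta\big(\mathrm{Var}(y)-4\Pr(Z\ne y)\big)\ge\gamma\kappa\ge2m.\qquad∎$$

### 3.6 Proof of Corollary 2.4

Let $\mathcal F$ consist of the signs of nonzero polynomials of degree at most $k$. This is a sign-symmetric VC class. It is closed because it is a continuous image of the unit sphere of coefficient vectors.

We use the sign-changing criterion (Bochnak *et al.* [1998], Theorem 4.5.1): if an irreducible real polynomial takes both signs, then it divides every polynomial that vanishes on its real zero set.

Let $g$ be non-constant with $\mathcal F\cap g\mathcal F\neq\emptyset$. Then $g=\mathrm{sgn}(r)$ for a fixed nonzero polynomial $r$. Suppose that $\mathrm{sgn}(p)\in g\mathcal F$, where $p$ is irreducible, has degree exactly $k$, and takes both signs. Then there is a nonzero $q$ of degree at most $k$ such that $pqr\ge0$ almost everywhere, and hence everywhere.

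At any zero of $p$ where $\nabla p\ne0$, the polynomial $p$ changes sign, so $qr$ must vanish there. Choose a partial derivative $\partial_jp$ that is not identically zero. Then $qr\,\partial_jp$ vanishes on the whole zero set of $p$, so $p$ divides it.

Since $p$ cannot divide $\partial_jp$, it divides $q$ or $r$. If it divided $q$, then $q$ would be a scalar multiple of $p$, and $g$ would be constant. So, up to scale, $p$ is one of the finitely many irreducible factors of $r$.

For $k=1$, every non-constant $p$ satisfies the three conditions above. Thus $\mathcal F\cap g\mathcal F$ is finite, which proves (1).

For $n,k\ge2$, the polynomials that are reducible or of lower degree form a Lebesgue-null set. So do the scalar multiples of the factors of $r$. Under the hypotheses of (2), the polynomial defining $f$ almost surely takes both signs. Hence $\Pi_t(\mathcal F\cap g\mathcal F)=0$, and Lemma 3.5 applies. The class is nevertheless not rigid: if $g$ is a non-constant halfspace, then every halfspace lies in $\mathcal F\cap g\mathcal F$. ∎

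## References

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Anirban Dasgupta and Arpita Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*, 2013.

Nicolás Della Penna and Mark D. Reid. Crowd & prejudice: An impossibility theorem for crowd labelling without a gold standard. *arXiv:1204.3511*, 2012.

Xi Alice Gao, James R. Wright, and Kevin Leyton-Brown. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. *arXiv:1606.07042*, 2016.

Shafi Goldwasser, Guy N. Rothblum, Jonathan Shafer, and Amir Yehudayoff. Interactive proofs for verifying machine learning. In *ITCS*, 2021.

Adam R. Klivans, Philip M. Long, and Alex K. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. In *APPROX-RANDOM*, 2009.

Yuqing Kong and Grant Schoenebeck. A framework for designing information elicitation mechanisms that reward truth-telling. *arXiv:1605.01021*, 2016.

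Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

Yang Liu and Yiling Chen. Classification with strategic data sources. Manuscript, 2016.

Yang Liu and Yiling Chen. Machine-learning aided peer prediction. In *ACM EC*, 2017.

László Lovász and Santosh Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

Pascal Massart and Élodie Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

Nagarajan Natarajan, Inderjit S. Dhillon, Pradeep Ravikumar, and Ambuj Tewari. Learning with noisy labels. In *NIPS*, 2013.

Harry Pei and Bruno Strulovici. Robust implementation with costly information. *arXiv:2112.06032*, 2021.

Victor Shnayder, Arpit Agarwal, Rafael Frongillo, and David C. Parkes. Informed truthfulness in multi-task peer prediction. In *ACM EC*, 2016.

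Elias Tsakas. Robust scoring rules. *Theoretical Economics*, 15(3), 2020.

Jens Witkowski and David C. Parkes. Peer prediction without a common prior. In *ACM EC*, 2012.

Fang-Yi Yu and Yuang Zhang. Speakeasy: Auditing cheap signals in peer prediction. *arXiv:2612.31719*, 2026.

Yichi Zhang, Jinlong Pang, Zhaowei Zhu, and Yang Liu. Evaluating LLM-corrupted crowdsourcing data without ground truth. *arXiv:2506.06991*, 2025.
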